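# A Short Proof that the Giving Game Stabilizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many players pass a ball around. Whoever holds it gives it to a player from whom it has come most often, counting some arbitrary past history. Weijland proved that in this *Giving Game* the ball ends up moving between two players forever, however ties are broken.

This paper proves his theorem from two observations: a pass that sets a new record must be returned, and a return must itself be returned. It also gives a short proof of his Cycle Theorem. That proof shows that one maximum flow computation decides whether two given players can end up with the ball, for a given history and a free choice of starting player. This answers a question he left open.

## INTRODUCTION

Picture a group of agents and a single token. Each agent counts how often each of the others has given it the token. When its turn comes, it passes the token to an agent with the highest count.

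If all counts start at zero, the first receiver has just one benefactor and must hand the token back. With other initial counts the token may wander for a long time. The main result of Weijland [1], the Stabilization Theorem, says that it is nevertheless always caught by two agents.

The proof in [1] follows the colors of cells in the matrix of counts. We follow the token instead, and ask only whether it is ever handed straight back. This gives a direct proof of a few lines (Theorem II.1), which needs nothing but the rules in Section I.

Section III treats the second result of [1], which describes how a pair can come to hold the token (Cycle Theorem III.4), and derives an algorithm from it (Corollary III.5). Section IV compares the proofs with the original ones.

## I  DEFINITION

We use the game of [1] without change. There are N agents, where N ≥ 2 is finite.

DEFINITION I.1  A *preference matrix* assigns a non-negative integer to each cell *(X, Y)*, where *X* and *Y* are distinct agents. The cells *(X, Y)* with *X* fixed form the *column* of *X*. A *Giving Game* consists of an initial preference matrix **M** and an agent who initially holds the token.

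DEFINITION I.2  In a *step XY* the holder *X* gives the token to *Y*. The step is allowed if *(X, Y)* is currently maximal in the column of *X*. It adds 1 to the cell *(Y, X)* and leaves all other cells unchanged. A *game path* lists the successive holders in a sequence of allowed steps. It is infinite unless we call it finite.

Ties may be broken in any way.

DEFINITION I.3  A step is a *return* if it reverses the step just before it, as the second step of *XYX* does.

## II  STABILITY

THEOREM II.1 (STABILIZATION)  Every game path eventually alternates between two agents.

PROOF

(1) *Some step is a return.* There are finitely many cells and their sum grows without bound, so some step *XY* increases the largest value in the matrix. After that step *(Y, X)* exceeds every other cell, so *Y* must give the token back to *X*.

(2) *The step after a return is a return.* Consider a segment *XYX*. When *X* gave to *Y*, the cell *(X, Y)* was maximal in the column of *X*. The only change to that column since then is the increase of this very cell. So it is now the single maximum, and *X* must give to *Y* again.

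Hence from some point on every step is a return. □

EXAMPLE  Let *A* start in the matrix below, where *(X, Y)* lies in column *X* and row *Y*.

|   | *A* | *B* | *C* |
|---|---|---|---|
| *A* |   | 0 | 2 |
| *B* | 2 |   | 0 |
| *C* | 1 | 2 |   |

*Figure 1. A game with three agents.*

The path must begin with *ABCA*. After that the agents face ties, and they can avoid a return up to *ABCABCA*. The last of these steps lifts *(A, C)* to the record value 3. So *A* must return the token, and the path is *ABCABCACACA…* .

[END EXAMPLE]

The proof does not use that the values are integers or that the increments are equal. So it proves the following as well.

COROLLARY II.2  Allow real initial values, and let step *i* add δᵢ > 0 instead of 1. If Σδᵢ diverges, then every game path eventually alternates between two agents.

For N ≥ 3 divergence cannot be dropped. If Σδᵢ is finite, give *(A, B)*, *(B, C)* and *(C, A)* a value larger than this sum, and give all other cells the value 0. From *A* the path is then *ABCABC…* forever.

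## III  CYCLES

We go back to integer values and unit increments, and ask which pairs can end up with the token. Throughout this section **M** is fixed and the initial agent may be chosen freely.

DEFINITION III.1  {*A, B*} is a *stability pair* of **M** if some game path eventually alternates between *A* and *B*. We write gap*(X, Y)* for the maximum of column *X* in **M** minus the value of *(X, Y)* in **M**. The cell *(X, Y)* and the step *XY* are *blue* if gap*(X, Y)* = 0, and *white* otherwise.

Gaps and colors thus always refer to the initial matrix.

Two cases are immediate. If *(A, B)* and *(B, A)* are both blue, then *ABABAB…* is a game path. If both are white, no step between *A* and *B* ever occurs, because the first one would select a cell that still has its initial value, and column maxima never decrease. So, as in [1], we assume:

(\*)  *(A, B)* is blue and *g* = gap*(B, A)* ≥ 1.

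Call a finite game path *quiet* if none of its steps raises the maximum of a column. The *erratic phase* of a game path is its longest quiet initial segment. It exists by part (1) of the proof of Theorem II.1.

The step *XY* that follows the erratic phase makes *(Y, X)* the single maximum of its column, and so forces a return. By part (2), the path then alternates between *X* and *Y* forever.

LEMMA III.2  A finite sequence of agents, with consecutive agents distinct, is a quiet game path if and only if every step *XY* in it is blue and occurs at most gap*(Y, X)* times.

PROOF  If the condition holds, no cell ever exceeds the initial maximum of its column. So no maximum is raised, blue cells stay maximal, and every step is allowed.

Conversely, take a quiet game path. The cell *(Y, X)* never exceeds the initial maximum of its column, so *XY* occurs at most gap*(Y, X)* times. The path cannot contain both *XY* and *YX*: the earlier step selects a cell that is at its column maximum, and the later step would push that cell higher. So if *XY* occurs, the cell *(X, Y)* is never incremented. As it is maximal when selected, it is blue. □

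DEFINITION III.3  An *elementary path* is a sequence of distinct agents. An *elementary cycle* is a sequence *AB…A* in which *B…A* is an elementary path. A game path that stabilizes at {*A, B*} is in *normal form* if its first step is *AB* and the stretch *B…A* between any two consecutive steps *AB* is elementary.

These are the normal forms of [1]. By definition they start with their stability pair.

THEOREM III.4 (CYCLE THEOREM)  Under (\*) the following are equivalent:

a) {*A, B*} is a stability pair of **M**.

b) There are *g* − 1 elementary paths from *B* to *A*, not necessarily distinct, which use only blue steps and together use each step *XY* at most gap*(Y, X)* times.

c) Some game path in normal form stabilizes at {*A, B*}.

Moreover, the erratic phase of every such normal form is a concatenation of zero or more elementary cycles *AB…A* of blue steps, possibly followed by one step *AB*.

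(In [1] the erratic phase is written as the list of its givers, so this last step appears there only as a final *A*.)

PROOF  a) ⇒ b). Take a game path that stabilizes at {*A, B*}. The step after its erratic phase is *AB* or *BA*. That step selects a maximal cell and increments a maximal cell, so just before it *(B, A)* is maximal. Hence the erratic phase contains exactly *g* steps *AB*, and between them lie *g* − 1 stretches from *B* to *A*. In each stretch, replace segments *C…C* by *C* until the stretch is elementary. This only deletes steps, so Lemma III.2 gives b).

b) ⇒ c). Let *P*₁, …, *P*_(*g*−1) be the paths, and write them one after another to form

  *A P*₁ *P*₂ … *P*_(*g*−1) *B*.

No elementary path ending in *A* contains the step *AB*, so this sequence contains it exactly *g* times. By Lemma III.2 the sequence is a quiet game path. At its end *B* holds the token and *(B, A)* has reached the maximum of its column. Let *B* return the token. The path then alternates forever, and it is in normal form.

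c) ⇒ a) is trivial.

For the last statement, note that a normal form is an infinite concatenation of elementary cycles *AB…A*. In it, a step *AB* always opens a cycle, and a step *BA* is always the second step of a cycle *ABA*. The erratic phase ends just before one of these two steps, so it has the stated shape. Its steps are blue by Lemma III.2. □

Condition b) is a flow problem. We use two classical facts about a network with N vertices and non-negative integer capacities.

- The maximum value of a flow from *s* to *t* equals the largest number of elementary paths from *s* to *t*, repetitions allowed, that together use no arc more often than its capacity [2].
- This value can be computed in O(N⁵) arithmetic operations, and in time polynomial in the length of the input [3].

COROLLARY III.5  Form a network on the agents with an arc from *X* to *Y* of capacity gap*(Y, X)* for each blue cell *(X, Y)*. Under (\*), {*A, B*} is a stability pair of **M** if and only if the maximum flow from *B* to *A* is at least *g* − 1. Hence it can be decided in polynomial time whether a given pair is a stability pair of a given matrix.

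PROOF  By the first fact the flow condition is condition b), and by the second it can be tested in polynomial time. Pairs that do not satisfy (\*) in either order were dealt with after Definition III.1. □

EXAMPLE  In Figure 1 the arcs *AB*, *BC* and *CA* have capacities 2, 2 and 1. For {*A, B*} we have *g* = 2, so one path from *B* to *A* is needed. The path *BCA* will do, and it yields the normal form *ABCABABAB…* .

[END EXAMPLE]

## IV  AFTERMATH

The game and both theorems are due to Weijland [1], who came to them from his work on gift economies [4]. I know of no earlier proofs other than his.

*The Stabilization Theorem*

The original proof is already short. It first shows that selecting a cell whose mirror image is also maximal traps the token ([1], Lemma II.2). It then supposes that this never happens, shows that all cells stay below a fixed bound, and counts increments to reach a contradiction ([1], Theorem II.5).

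Two ideas are shared with that proof: the values must grow, and a mutual preference reinforces itself. In particular, part (2) of our proof is in substance Lemma II.3 of [1], which is stated there without proof.

The simplification is to aim at a single return and to obtain it from a record. This removes the colors, the case distinction, the invariant bound and the contradiction. Of the count, all that remains is that finitely many numbers with unbounded sum have an unbounded maximum. The new proof also uses less. The original bound relies on a non-maximal integer being unable to jump past the maximum, whereas the record argument gives Corollary II.2 as it stands.

*The Cycle Theorem*

Gaps, normal forms and the deletion of loops all come from [1]. So do the bounds of Lemma III.2, which appear there informally as conditions on how often cycles may be run. Here they are proved to characterize quiet paths. Since they depend only on how often each step occurs, they replace the frames and the five-claim analysis of the reduction system in [1]. They also make it unnecessary to list the exponentially many elementary cycles, which was the obstacle to an efficient algorithm in [1], Section VI.

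*Reinforced walks*

Trapping on a single edge is also known for strongly edge-reinforced random walks; see Limic and Tarrès [5]. Their model is random and reinforces undirected edges, and none of its theory is used here.

## REFERENCES

[1] W.P. Weijland, *The Giving Game*, arXiv:2105.11761, 2021.

[2] L.R. Ford and D.R. Fulkerson, *Flows in Networks*, Princeton University Press, 1962.

[3] J. Edmonds and R.M. Karp, *Theoretical improvements in algorithmic efficiency for network flow problems*, Journal of the ACM 19 (1972), 248–264.

[4] W.P. Weijland, *Mathematical Foundations for the Economy of Giving*, arXiv:1401.4664, 2014.

[5] V. Limic and P. Tarrès, *Attracting edge and strongly edge reinforced walks*, Annals of Probability 35 (2007), 1783–1806; arXiv:math/0604200.
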